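# Exact Freeness of Local Observables to Linear Order from Matrix Product Unitaries of Constant Bond Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free independence of Heisenberg operators, witnessed by higher-order out-of-time-ordered correlators (OTOCs), is regarded as a signature of random and chaotic evolution. Random staircase circuits approximate it for local observables with a bond dimension polynomial in the number $N$ of qubits. They were found to need an exponential one to resolve the Haar values for traceless observables. We show that neither cost is intrinsic to matrix product unitaries. We construct a single unitary of bond dimension $2^{O(\ell)}$, independent of $N$, under which the observables on any two intervals of $\ell$ sites are *exactly* free up to order $k=cN/\ell$, for an absolute constant $c>0$. No single unitary can exceed this order by more than a constant factor. An ensemble of rank-two perturbations of such unitaries reproduces the Haar value of each of these OTOCs exactly, traceless observables included. A Hamming-type bound, valid for every ensemble, shows that the exponential dependence on $\ell$ is necessary already at $k=2$. We also treat less local observables at fixed $k\ge2$. For a fixed number $\ell\ge2$ of sites at arbitrary positions, exactness costs bond dimension $N^{\Theta(\ell)}$. For arbitrary observables of norm at most one, the optimal error at bond dimension $R\le 2^N/8$ is $\Theta(1/R)$.

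## I. Introduction

How much entanglement a quantum evolution must carry in order to look random is a question shared by many-body physics and quantum information. The answer depends on the test. Unitary designs compare all low moments of an ensemble with those of the Haar measure $\mathbb H$. The theory of thermalization instead follows a few observables in time, $A_U=U^\dagger AU$, through the OTOCs

$$
\mathcal C^{(k)}_U=\big\langle (A_1)_U B_1\cdots (A_k)_U B_k\big\rangle,\qquad \langle X\rangle=\frac{\operatorname{tr}X}{D},\qquad D=2^N. \tag{1}
$$

We write $\mathcal C^{(k)}_{\mathcal E}$ for the average over an ensemble $\mathcal E$. For Haar-random $U$ and large $D$, these correlators obey the rules of free independence [2]. Freeness has therefore become a language for eigenstate thermalization and for late-time randomness [3,4].

Dowling, De Nardis, Heinrich, Turkeshi and Pappalardi [1] studied the bond dimension at which freeness appears. Their random matrix product unitary (RMPU) is a staircase of Haar gates that overlap on a space of dimension $\chi$. For local observables of nonzero trace within its light cone, they obtain the Haar OTOCs with error $O(N\chi^{-2})$. For traceless observables the Haar values are $O(D^{-2})$, and they conclude that the RMPU needs exponentially large $\chi$ to resolve them. They attribute this to the complexity required to produce so small a number. For non-local observables the error can stay of order one. This leaves a question: *which of these costs belong to the staircase, and which must every matrix product unitary pay?*

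Other work does not settle it. Solvable circuits approach freeness as time grows [5,6]. Strong unitary designs approximate experiments with time reversal, and have been optimized for circuit depth [7,8]. On exactness, the closest result we know is due to Davis [9]. He perturbs random $D\times D$ matrices so that the free moment identities hold exactly through degree $c\log D$, and shows that this degree is optimal. Those matrices obey no entanglement constraint.

| Quantity | RMPU [1] | Achieved here | Necessary for every ensemble ($k=2$) |
|---|---|---|---|
| OTOCs, $\ell$ adjacent sites | error $O(N\chi^{-2})$; exponential $\chi$ if traceless | no error, $R=2^{O(\ell)}$, for $k\le cN/\ell$ | $R\ge 4^\ell/2$, for $\ell\le N/2$ |
| OTOCs, any $\ell$ sites | | no error, $R=N^{O(\ell)}$, for $k\le cN/(\ell^2\log N)$ | $R\ge N^{\ell/6}$, for $2\le\ell\le\sqrt N$ |
| OTOCs, any operators of norm $\le1$ | error $O(1)$ | error $\le c_k/R$ | error $\ge 1/R-4/D$ |
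| Frame potential | excess $O(N\chi^{-2})$ | | excess $\ge\frac{3(N-\log R-3)}{20R^2}$ |

*Table I. Summary of results. Here $R$ is the bond dimension of Sec. II A. In the first two rows all $A_i$ lie on one set of sites and all $B_i$ on one set of sites, and the same construction serves all positions of the two sets. "No error" means the free value for a single unitary, or the Haar value for an ensemble.*

In this work we determine these costs, as summarized in Table I. The main result, in Sec. III, is that *for geometrically local observables and orders up to a constant times $N$, the error can be made zero at a bond dimension that depends on neither $N$ nor the order*. This holds for the free values (Theorem 1) and for the finite-size Haar values (Theorem 2). The unitary reads the syndrome of an error-detecting code and uses it to choose a step in a finite group with no short relations. Every local Pauli operator changes the syndrome, so forward and backward steps cannot cancel.

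Section IV gives the converse. Scrambling a set of operators obeys a packing bound like that for error correction (Theorem 3). For instance, exactness for two-body operators on distant sites requires a bond dimension at least linear in $N$. For arbitrary observables we match the bound up to a factor depending only on $k$ (Theorem 4). In the frame potential, by contrast, the dependence on $N$ cannot be removed.

Our unitaries are designed for the purpose, and the constants are large. They do not contradict the calculations of Ref. [1], which concern the staircase.

## II. From Error Detection to Free Groups

This section fixes the setting and prepares the two ingredients of the construction.

### A. Free independence and bond dimension

Consider an open chain of $N\ge2$ qubits. The *bond dimension* $R(U)$ is the largest operator Schmidt rank of $U$ over the $N-1$ cuts of the chain. It equals the least bond dimension of a matrix product operator for $U$ with site-dependent tensors [10], and it is subadditive and submultiplicative. We keep the input and output legs of a site together, so the staircase of Ref. [1] has $R\le\chi^2$. An ensemble has bond dimension at most $R$ if all its members do.

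A *string* is an element of $\{1,X,Y,Z\}^{\otimes N}$. It is *nontrivial* if it is not the identity. Logarithms are in base two.

We say that $U$ makes two sets of sites $I,J$ *free to order $k$* if $\mathcal C^{(j)}_U=0$ for all $j\le k$, all traceless $A_i$ on $I$, and all traceless $B_i$ on $J$. Splitting each operator into its trace and its traceless part then shows that every OTOC of order at most $k$ on $I,J$ takes its free-probability value [11]. The sets may overlap or coincide.

We treat two families $\mathcal S$ of sets in parallel, with the following parameters:

$$
\begin{array}{llll}
\text{intervals of }\ell\text{ sites:} & k_*=\lfloor cN/\ell\rfloor, & m=144\,\ell, & \rho=17,\\[2pt]
\text{all sets of }\ell\text{ sites:} & k_*=\lfloor cN/(\ell^2\log N)\rfloor, & m=144\,\ell\lceil\log N\rceil, & \rho=8\ell+1.
\end{array} \tag{2}
$$

Here $c>0$ is a small absolute constant, and we assume $k_*\ge1$. Put $n=8k_*+4$ and $R_*=2^{17m}$. Thus $R_*=2^{O(\ell)}$ for the first family and $R_*=N^{O(\ell)}$ for the second. For $c$ small enough,

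$$
m+4(m+1)n\rho\le N,\qquad 64\,k_*^3\,|\mathcal S|^2\,16^{\ell k_*}\le D. \tag{3}
$$

Indeed, the first left-hand side is $O(cN)$. For the second, $k_*\ge1$ forces $N\ge1/c$ and $|\mathcal S|\le\max(N,2^{cN})$.

### B. Detecting local operators

Set $b=12\ell$ and divide the chain into consecutive *blocks* with lengths in $[b,2b)$. For a set $I$, let $\hat I$ be the union of the blocks that meet it. If $C$ is a product of Clifford unitaries on the blocks and $P$ is a string on $I$, then

$$
CPC^\dagger|x\rangle=(\text{phase})\,|x+a(P)\rangle,\qquad x\in\mathbb F_2^N, \tag{4}
$$

where $a(P)\in\mathbb F_2^N$ is supported in $\hat I$. The map $a$ turns products of strings into sums. Given a linear map $h:\mathbb F_2^N\to\mathbb F_2^m$, we call $h(x)$ the *syndrome* of $x$, and $h(a(P))$ the syndrome of $P$.

**Lemma 1.** *One can choose $C$ so that, for all $I,J\in\mathcal S$, there is a surjective $h$ with the following property. If $P$ is a string on $I$ or on $J$, and $P'$ is a string on any member of $\mathcal S$ with the same syndrome, then $P'=P$.*

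Taking $P=1$ shows that every nontrivial string on any member of $\mathcal S$ has nonzero syndrome.

*Proof.* The choice of $C$ is a Gilbert–Varshamov argument [12]. A block of length $\beta=2\ell\xi$, with $\xi\ge6$, carries at most $(3e\xi)^{2\ell}<2^\beta$ strings of weight at most $2\ell$. A random Clifford unitary makes a given nontrivial string diagonal with probability $1/(2^\beta+1)$. Hence some choice gives $a(P)\ne0$ for all nontrivial $P$ of weight at most $2\ell$. In particular, $a$ is injective on strings of weight at most $\ell$.

For intervals, $\hat I$ is an interval of fewer than $4b$ sites. Let $h$ record the bits on $\hat I\cup\hat J$ and the parity of each residue class of sites modulo $4b$. These are at most $12b=m$ checks. If the syndromes agree, then $a(P)+a(P')$ vanishes on $\hat I\cup\hat J$, so its support lies in that of $a(P')$. The latter meets each residue class at most once. The parities then give $a(P)=a(P')$.

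For arbitrary sets, there are fewer than $(4N)^{2\ell}\le2^m$ nontrivial strings of weight at most $2\ell$. By a union bound, some linear $h$ gives all of them nonzero syndrome.

In both cases, discard redundant checks and add independent ones until $h$ has rank $m$. ∎

### C. A group without short relations

Let $\mathbb K$ be the field with $2^{m+1}$ elements, and fix an injection $s\mapsto\hat s$ of $\mathbb F_2^m$ into $\mathbb K\setminus\{0\}$. The polynomials

$$
X=1+X_1z+\dots+X_nz^n,\qquad X_j\in M_2(\mathbb K),
$$

form a group $G$ under multiplication modulo $z^{n+1}$. Writing $X_1,\dots,X_n$ in order, in an $\mathbb F_2$-basis, identifies $G$ with the set of all sequences of $4(m+1)n$ bits. With matrix units $E_{12},E_{21}$, define

$$
u(\alpha)=1+\alpha zE_{12},\qquad v(\alpha)=1+\alpha zE_{21},\qquad g_s=u(\hat s)\,v(\hat s). \tag{5}
$$

The next fact is classical. The free product structure goes back to Nagao [13], and truncating a matrix group to obtain large girth is the idea of Margulis [14].

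**Lemma 2.** *No nonempty reduced word of length at most $n/2$ in the $g_s^{\pm1}$ equals $1$. Hence distinct reduced words of length at most $2k_*+1$ are distinct in $G$.*

*Proof.* Both $u$ and $v$ are additive in their argument, and $g_s^{-1}=v(\hat s)u(\hat s)$. In a reduced word, two factors of the same type meet only at junctions $g_sg_{s'}^{-1}$ or $g_s^{-1}g_{s'}$ with $s\ne s'$. There they merge into one factor with argument $\hat s+\hat s'\ne0$. The word is therefore an alternating product of $j$ factors with nonzero arguments, where $1\le j\le n$. Its coefficient of $z^j$ is a nonzero multiple of an alternating product of $E_{12}$ and $E_{21}$, which is nonzero. ∎

## III. Syndrome-Controlled Matrix Product Unitaries

Take $C$ and any $h$ from Lemma 1. Choose a set $T$ of $m$ sites on which the columns of $h$ are independent. A basis state $x$ is then specified freely by its syndrome $s=h(x)$ and its bits outside $T$.

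Going along the chain, group the sites outside $T$ into $\rho$ consecutive *registers*, each holding an element of $G$. They fit by Eq. (3), and any remaining sites are idle. Define a permutation $f$ of $\mathbb F_2^N$ by

$$
f:\ \big(s;X^{(1)},\dots,X^{(\rho)};\text{idle}\big)\longmapsto\big(s;g_sX^{(1)},\dots,g_sX^{(\rho)};\text{idle}\big), \tag{6}
$$

and set $W|x\rangle=|f(x)\rangle$ and $U=C^\dagger WC$.

The purpose of using several registers is to keep one away from the observables. A block is shorter than a register, so it meets at most two registers. Four members of $\mathcal S$ meet at most $8$ blocks in the first family, and at most $4\ell$ in the second. By the choice of $\rho$, *for any four members of $\mathcal S$, some register is disjoint from all the blocks they meet*. We call such a register *clean*.

To bound the bond dimension, give the two sides of a cut to two parties. They can evaluate $f$ in three steps.

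1. They exchange their contributions to $h(x)$, using $2m$ bits. Both now know $s$.
2. At most one register straddles the cut. The coefficient $(g_sX)_j$ is the bitwise sum of $X_j$ and a function of $s,X_{j-1},X_{j-2}$. So it suffices for the left party to send its last $12(m+1)$ bits of that register, or all of them if it holds fewer. Both now know their own outputs outside $T$.
3. They exchange the contributions of these outputs to $h$, using $2m$ bits. Since $h(f(x))=s$, this determines the outputs on $T$.

The inputs with a given transcript form a product set. On that set, each party's output depends only on its own input. Thus $W$ is a sum of at most $2^{16(m+1)}$ product operators across the cut. Since $R(C)\le4^b$,

$$
R(U)\le16^b\big(2^{16(m+1)}+4\big)\le R_*. \tag{7}
$$

The spare $4$ will be used in Sec. III B.

### A. Exact freeness

We prove a statement at several times. Write $A(t)=U^{-t}AU^t$ for integer $t$.

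**Theorem 1.** *With the parameters (2), the unitary $U$ has bond dimension at most $R_*$ and makes every pair $I,J\in\mathcal S$ free to order $k_*$. More generally,*

$$
\big\langle A_1(t_1)\cdots A_p(t_p)\big\rangle=0 \tag{8}
$$

*whenever each $A_i$ is traceless and supported on $I$ or on $J$, the times satisfy $t_i\ne t_{i+1}$ for $i<p$, and $\sum_{i=1}^p|t_i-t_{i+1}|\le2k_*$ with $t_{p+1}=t_1$.*

*Proof.* The case $p=1$ is immediate, so let $p\ge2$. By linearity, take the $A_i$ to be nontrivial strings. With $\tilde A=CAC^\dagger$, the correlator is the normalized trace of

$$
\tilde A_1W^{t_1-t_2}\tilde A_2W^{t_2-t_3}\cdots\tilde A_pW^{t_p-t_1}.
$$

This operator maps basis states to basis states, up to phases. Follow a register that is clean for $I$ and $J$. Each $\tilde A_i$ leaves its content alone and changes the syndrome. Each power of $W$ keeps the syndrome $s$ and multiplies the content by the same power of $g_s$. In total the content is multiplied by

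$$
g_{s_1}^{\,t_1-t_2}\,g_{s_2}^{\,t_2-t_3}\cdots g_{s_p}^{\,t_p-t_1},\qquad s_i\ne s_{i+1}.
$$

Only the last exponent can vanish. This is therefore a nonempty reduced word of length at most $2k_*$, and by Lemma 2 it differs from $1$. No basis state returns to itself, so the trace is zero. Freeness to order $k_*$ is the case in which the times alternate between $1$ and $0$. ∎

For intervals, the order is optimal up to a constant factor *at any bond dimension*. The reason is a dimension count, also used in Ref. [9]. Suppose a unitary makes two sets of $\ell$ sites free to order $k$. Consider the alternating products $(P_1)_UQ_1(P_2)_U\cdots$ of $k$ nontrivial strings on these sets. The inner product of two different ones reduces to a phase times the trace of a nonempty alternating product of at most $2k-1$ nontrivial strings. This trace vanishes. The products are thus orthogonal, and

$$
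(4^\ell-1)^k\le4^N,\qquad\text{so}\qquad k<1.27\,N/\ell. \tag{9}
$$

### B. Exact Haar values for traceless observables

At finite $D$, Haar unitaries are not exactly free. For nontrivial strings $P,Q$, for example,

$$
\mathbb E_{\mathbb H}\langle P_UQP_UQ\rangle=-\frac1{D^2-1}. \tag{10}
$$

These small corrections are behind the exponential cost found in Ref. [1]. We now reproduce all of them at once.

**Theorem 2.** *With the parameters (2), there is an ensemble $\mathcal E$ of bond dimension at most $R_*$ such that*

$$
\mathcal C^{(k)}_{\mathcal E}=\mathcal C^{(k)}_{\mathbb H} \tag{11}
$$

*for all $k\le k_*$, all $I,J\in\mathcal S$, all $A_1,\dots,A_k$ on $I$, and all $B_1,\dots,B_k$ on $J$. Every member of $\mathcal E$ differs from a unitary of Theorem 1 by an operator of rank at most two.*

The idea is that changing two columns of $W$ can move an OTOC by $1/D$, which is far more than is needed. The work lies in moving one OTOC at a time.

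Call $w=(P_1,Q_1,\dots,P_j,Q_j)$ a *pattern* of order $j(w)=j$ if, for some $I,J\in\mathcal S$, the $P_i$ are nontrivial strings on $I$ and the $Q_i$ are nontrivial strings on $J$. Let $\mathcal W$ be the set of patterns of order at most $k_*$. Write $\tau_w(U)$ for the corresponding OTOC and $H_w$ for its Haar average.

Let $w^*=(P_1,Q_j,P_j,\dots,P_2,Q_1)$ be the reversed pattern. Let $\nu(w,w')$ count how many of the $j$ cyclic shifts of $w$ by pairs equal $w'$. For every unitary, $\tau_w$ is invariant under these shifts and $\tau_{w^*}=\overline{\tau_w}$. We need two facts, proved in Apps. A and B.

**Lemma 3.** *For every $w\in\mathcal W$ and every angle $\varphi$ there is an ensemble $\mathcal E_{w,\varphi}$ such that*

$$
\mathbb E\,\tau_{w'}=\frac{e^{i\varphi}\nu(w,w')+e^{-i\varphi}\nu(w^*,w')}{2D}\qquad\text{for all }w'\in\mathcal W. \tag{12}
$$

*Its members are $C^\dagger W'C$, where $W'$ differs from a matrix $W$ as above in four entries lying in two columns.*

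**Lemma 4.** *Every $w\in\mathcal W$ satisfies $|H_w|\le32k_*^3/D^2$.*

*Proof of Theorem 2.* Expand the observables in strings. Repeatedly delete identity strings and multiply their neighbors, cyclically. Each term becomes a constant or a fixed multiple of some $\tau_w$. It therefore suffices to match the $H_w$.

For each $w$, sample from $\mathcal E_{w,\arg H_w}$ with probability $p_w=D|H_w|/j(w)$. Since $|\mathcal W|\le2|\mathcal S|^216^{\ell k_*}$, Lemma 4 and Eq. (3) give $\sum_wp_w\le1$. With the remaining probability take a unitary of Theorem 1, for which all $\tau_w$ vanish. For $w'$ of order $j$, Eq. (12) gives

$$
\mathbb E\,\tau_{w'}=\frac1{2j}\sum_w\Big[H_w\,\nu(w,w')+H_{w^*}\,\nu(w^*,w')\Big]=H_{w'},
$$

because $H$ is shift invariant and $\sum_w\nu(w,w')=j$. Changing four entries of $W$ raises its bond dimension by at most four, which Eq. (7) allows. ∎

The agreement does not hide large fluctuations. Two unitaries that differ in rank two are within trace-norm distance $4$. For observables of norm at most one, each OTOC in Theorem 2 is therefore within $8k/D$ of its free value for *every* member of $\mathcal E$.

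## IV. Limits at Finite Bond Dimension

### A. A Hamming bound for scrambling

The construction used a code that detects the observables. We now show that every ensemble obeys the corresponding packing constraint. Products of strings are taken up to phase, so that they are again strings.

**Theorem 3.** *Let every member of $\mathcal E$ have operator Schmidt rank at most $R$ across a given cut. Let $\mathcal F$ and $\mathcal G$ be sets of $M$ strings each, on opposite sides of the cut. Suppose that, for some $\varepsilon\ge0$, we have $\mathbb E_{\mathcal E}\langle P_UQP_UQ\rangle\le\varepsilon$ whenever $P$ is a product of two distinct elements of $\mathcal F$ and $Q$ is a product of two distinct elements of $\mathcal G$. Then*

$$
\frac1R\le\varepsilon+\frac2M. \tag{13}
$$

The proof combines a positivity argument in the style of Delsarte [15] with the identity of Styliaris, Anand and Zanardi between the bipartite OTOC and operator entanglement [16].

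*Proof.* Fix $U$ and put $K(P,Q)=\langle P_UQP_UQ\rangle$. Let $L$ be the side that carries $\mathcal F$, and $L^c$ the other side.

The map $Y\mapsto\mathbb E_{P\in\mathcal F}PYP$ multiplies each string $S$ by a real number $\theta_S$, which equals $1$ if $S$ is supported in $L^c$. Expand $UQU^\dagger=\sum_Sy_SS$, with real $y_S$. For independent uniform $P_1,P_2\in\mathcal F$,

$$
\mathbb E\,K(P_1P_2,Q)=\sum_S\theta_S^2\,y_S^2\ \ge\sum_{S\text{ on }L^c}y_S^2=\mathbb E_{P\text{ on }L}\,K(P,Q).
$$

The last average runs over all strings on $L$. The same argument applies to the second variable. Hence, with independent uniform $Q_1,Q_2\in\mathcal G$,

$$
\mathbb E\,K(P_1P_2,Q_1Q_2)\ \ge\ \mathbb E_{P\text{ on }L}\,\mathbb E_{Q\text{ on }L^c}\,K(P,Q)=\sum_\alpha\lambda_\alpha^2\ \ge\ \frac1R. \tag{14}
$$

Here $U=\sum_\alpha\sqrt{\lambda_\alpha}\,Y_\alpha\otimes Z_\alpha$ is the Schmidt decomposition, orthonormal for the normalized traces, with $\sum_\alpha\lambda_\alpha=1$. The equality is the identity of Ref. [16]. It follows by inserting this decomposition four times, since the two averages force all four indices to agree.

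Now average over $U$. The terms with $P_1=P_2$ or $Q_1=Q_2$ equal $1$ and have total probability at most $2/M$. Every other term is at most $\varepsilon$. ∎

The free value is zero and the Haar value (10) is negative. Matching either one thus allows $\varepsilon=0$, and then $R\ge M/2$. We apply this to the middle cut.

*Adjacent sites.* For $\ell\le N/2$, take all strings on one interval on each side. This gives $R\ge4^\ell/2$.

*Distant sites.* For $2\le\ell\le\sqrt N$, take strings of weight $t=\lfloor\ell/2\rfloor$ on each side. Then

$$
R\ \ge\ \frac{3^t}{2}\binom{\lfloor N/2\rfloor}{t}\ \ge\ \frac12\Big(\frac Nt\Big)^t\ \ge\ N^{\ell/6}. \tag{15}
$$

For $\ell=2$ the first inequality reads $R\ge\frac32\lfloor N/2\rfloor$.

Together with Theorems 1 and 2, this fixes the cost of exactness at every order $2\le k\le k_*$. The least bond dimension satisfies $\log R=\Theta(\ell)$ for intervals, and $\log R=\Theta(\ell\log N)$ for arbitrary sets of $\ell\ge2$ sites.

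### B. Non-local observables

Let $\mathcal F$ and $\mathcal G$ each consist of all strings on $\lfloor N/2\rfloor$ sites. Theorem 3 then shows that some pair of strings has an error of at least $1/R-4/D$ at $k=2$. This rate is attained at every fixed order, with no dependence on $N$.

**Theorem 4.** *For all $N$ and $R\ge1$ there is an ensemble $\mathcal E$ of bond dimension at most $R$ such that, for all $k$ and all operators $A_i,B_i$ of norm at most one,*

$$
\big|\mathcal C^{(k)}_{\mathcal E}-\mathcal C^{(k)}_{\mathbb H}\big|\le\frac{c_k}{R}, \tag{16}
$$

*where $c_k$ depends only on $k$.*

The ensemble is $C^\dagger(V\otimes1)C$. Here $V$ is Haar random on about $\frac12\log R$ qubits, and $C$ is now a uniformly random Clifford unitary on the whole chain. Small random unitaries combined with global Clifford unitaries are known to give designs [17,18]. What matters here is to use the *same* Clifford unitary on both sides, which leaves a sum of at most $R$ strings. The proof is in App. C.

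### C. Frame potential

Reference [1] also finds a factor $N$ in the frame potential $F^{(2)}_{\mathcal E}=\mathbb E_{U,V}|\operatorname{tr}UV^\dagger|^4$, whose Haar value is $2$. This factor is unavoidable. Every ensemble of bond dimension at most $R$ satisfies

$$
F^{(2)}_{\mathcal E}-2\ \ge\ \frac{3\,(N-\log R-3)}{20R^2}. \tag{17}
$$

To prove this, let $\Delta$ be the difference between the two-fold twirls of $\mathcal E$ and $\mathbb H$. Then $F^{(2)}_{\mathcal E}-2=\|\Delta\|_2^2$ (see App. A of Ref. [1]). Let $|j\rangle$ be the swap of the first $j$ sites between two replicas, viewed as a unit vector in operator space. These vectors have overlaps $\langle i|j\rangle=2^{-|i-j|}$.

The expectation of a twirl in $|j\rangle$ is the average of $\sum_\alpha\lambda_\alpha^2$ at cut $j$ [16]. For $\mathcal E$ it is at least $1/R$. For $\mathbb H$ it is at most $4^{-j}+4^{j-N}$, by Eq. (10) and the equality in Eq. (14). Hence $\langle j|\Delta|j\rangle\ge1/(2R)$ at each cut with $4^j,4^{N-j}\ge4R$. There are $N'\ge N-\log R-3$ such cuts.

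The sum of $|j\rangle\langle j|$ over these cuts has squared Hilbert–Schmidt norm at most $5N'/3$. Cauchy–Schwarz gives $\|\Delta\|_2^2\ge3N'/(20R^2)$, which is Eq. (17). A bounded frame potential therefore needs $R=\Omega(\sqrt N)$.

## V. Discussion

We have shown that the bond dimension needed for freeness is governed by the set of observables, in the way that the redundancy of a code is governed by the set of errors. For intervals of fixed length it is constant up to an order linear in $N$, even when the exponentially small Haar values must be matched exactly.

First, this separates *freeness from unitary design*. In the staircase, local OTOCs and the frame potential converge at the same scale of $\chi$. Among all matrix product unitaries, the former need $R=O(1)$ and the latter needs $R=\Omega(\sqrt N)$.

Second, it bears on the relation between *freeness and the simulability of Heisenberg operators*, raised in Ref. [1] and studied for Haar dynamics in Ref. [19]. For a single-site observable $A$, the unitary of Theorem 1 gives an operator $A_U$ of bond dimension at most $R_*^2$. Yet $A_U$ is exactly free from every single-site observable to linear order. Local OTOCs alone thus cannot certify growing operator entanglement. Small bond dimension does not mean small depth, however: nearest-neighbor gates need linear depth to connect the two ends of the chain.

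Finally, several *quantitative questions* remain. The exponent in $R_*$ is far larger than the lower bound $2\ell-1$, and the least bond dimension for single-site observables is unknown. Equation (9) limits single unitaries only, so ensembles might reach orders beyond linear. We have not optimized $c_k$. For the frame potential, a gap remains between $N/R^2$ in Eq. (17) and the value $N/R$ given by the staircase at $R=\chi^2$.

## Appendix A: Moving One OTOC at a Time

Here we prove Lemma 3. Fix a pattern $w$ of order $j$ on $I,J$. Build $f$ and $W$ from the map $h$ that Lemma 1 provides for this pair.

### 1. Correlators as closed walks

Let $W'$ be a permutation matrix with phases, and write $\tilde P=CPC^\dagger$. Then

$$
\tau_w(C^\dagger W'C)=\big\langle\tilde P_1W'\tilde Q_1W'^\dagger\cdots\tilde P_jW'\tilde Q_jW'^\dagger\big\rangle. \tag{A1}
$$

Take two copies of $\mathbb F_2^N$, called inputs and outputs. Join input $x$ to output $y$ by an *edge* when $\langle y|W'|x\rangle\ne0$.

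Reading Eq. (A1) from left to right defines a walk. It starts at an output, flips the bits $a(P_1)$, crosses an edge to the inputs, flips the bits $a(Q_1)$, crosses back, and so on. The quantity $D\tau_w$ is the sum, over starting points whose walk closes, of the product of the matrix elements along the walk. For $W'=W$, the proof of Theorem 1 shows that no pattern in $\mathcal W$ has a closed walk.

### 2. Uniqueness of a segment

Start at any output $y$ and follow $w$ along the edges of $f$. Stop just before the last crossing, at an input $x$. Call this walk $\gamma$. Put $x'=f^{-1}(y)$ and $y'=f(x)$. Since the full walk does not close, $x\ne x'$ and $y\ne y'$. Call these four vertices *marked*.

For $I',J'\in\mathcal S$, a *segment* is a walk that alternates flips with edges of $f$, begins and ends with a flip, and has at most $2k_*$ flips. Its flips come from nontrivial strings on $I'$ at outputs, and on $J'$ at inputs.

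**Claim.** *A segment with marked endpoints is $\gamma$ or its reverse, with the same strings.*

To see this, fix a register that is clean for $I,J,I',J'$. A flip changes the syndrome and leaves this register alone. Crossing an edge of syndrome $s$ multiplies the register by $g_s^{\pm1}$. An alternating walk therefore spells a reduced word, with one letter per edge. By Lemma 2, if the walk has at most $2k_*+1$ edges, this word is determined by its endpoints.

Extend $\gamma$ by the edge of $f$ at each end, obtaining

$$
\Gamma:\quad x'\to y\to\cdots\to x\to y'.
$$

Extend the given segment in the same way to a walk $\Gamma'$. It has between $2$ and $2k_*+1$ edges, and its endpoints $e_1,e_2$ are again marked. So $\Gamma'$ spells the same word as the part of $\Gamma$ that leads from $e_1$ to $e_2$, run forward or backward.

Because $\Gamma'$ begins with an edge, its first letter carries the syndrome of $e_1$. On the other hand, a part of $\Gamma$ that starts at $y$ or $x$ and has at least two edges begins with a flip. Its first letter then carries a syndrome different from that of its starting point. Hence $e_1\in\{x',y'\}$. Reversing the walk gives $e_2\in\{x',y'\}$, and $e_1\ne e_2$ because the word is nonempty.

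Thus $\Gamma'$ spells the word of $\Gamma$ or of its reverse. Consecutive letters determine the syndrome of each flip, and Lemma 1 then determines its string. This proves the Claim.

### 3. Closing one cycle

Define $W'$ by

$$
W'|x\rangle=\zeta|y\rangle,\qquad W'|x'\rangle=|y'\rangle,\qquad|\zeta|=1,
$$

and let it agree with $W$ on all other basis states. This changes four entries in two columns.

The walk $\gamma$ uses neither deleted edge. Otherwise a proper initial part of it would be a segment with marked endpoints, contrary to the Claim. So $\gamma$ and the new edge from $x$ to $y$ form a cycle. Choose $\zeta$ so that the product of matrix elements around this cycle is a prescribed phase $e^{i\theta}$. In the opposite direction the product is $e^{-i\theta}$.

Consider a closed walk of any $w'\in\mathcal W$ for $W'$. It must use a new edge. Cutting it at the new edges leaves segments with marked endpoints. By the Claim, the walk runs $r\ge1$ times around our cycle in a single direction. It contributes $e^{\pm ir\theta}$.

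The walks with $r=1$ correspond to the $j$ starting positions in each direction. They read the cyclic shifts of $w$ and of $w^*$, respectively.

Finally, draw $\theta$ with density $[1+\cos(\theta-\varphi)]/2\pi$. Then $\mathbb E\,e^{i\theta}=e^{i\varphi}/2$, and $\mathbb E\,e^{ir\theta}=0$ for $r\ge2$. This gives Eq. (12). ∎

## Appendix B: The Size of the Haar Values

Here we prove Lemma 4, writing $k=k_*$. Since $k$ can be proportional to $N$, a bound with factorial constants would not suffice. We use the standard Schwinger–Dyson equation instead (see, for example, Ref. [20]).

Let $O=O_1\cdots O_{2j}$, with $O_{2i-1}=(P_i)_U$ and $O_{2i}=Q_i$. Write $O_{\le r}$ and $O_{>r}$ for the products of the first $r$ factors and of the rest. The Haar average of $O$ is unchanged under $U\mapsto Ue^{tE}$, for anti-Hermitian $E$. Differentiating gives

$$
\sum_{r=0}^{2j-1}(-1)^r\,\mathbb E\big[O_{\le r}\,E\,O_{>r}\big]=0.
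$$

By linearity this holds for every matrix $E$. Put $E=|x\rangle\langle y|$, take the $(x,y)$ entry, and sum over $x$ and $y$. The result is

$$
H_w=-\sum_{r=1}^{2j-1}(-1)^r\,\mathbb E\big[\langle O_{\le r}\rangle\langle O_{>r}\rangle\big]. \tag{B1}
$$

Each trace on the right is zero or a phase times $\tau_{w'}$, with $w'$ of order less than $j$. For an even number of factors this is immediate. For an odd number, multiply the last factor into the first, and repeat if they cancel. A single remaining factor has trace zero.

Next we use the Poincaré inequality on $\mathrm U(D)$: a real function that is $\Lambda$-Lipschitz in Hilbert–Schmidt norm has variance at most $\Lambda^2/D$. It holds because the Laplacian has eigenvalues $\sum_i\kappa_i^2+\sum_{i<i'}(\kappa_i-\kappa_{i'})$, for integers $\kappa_1\ge\dots\ge\kappa_D$, and the least nonzero one is $D$. The real and imaginary parts of $\tau_{w'}$ are $2k/\sqrt D$-Lipschitz. Therefore

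$$
\mathbb E|\tau_{w'}|^2\le|H_{w'}|^2+8k^2/D^2.
$$

Let $\eta_j$ be the largest $|H_w|$ at order at most $j$. Equation (B1) and Cauchy–Schwarz give

$$
\eta_1=0,\qquad\eta_j\le2k\big(\eta_{j-1}^2+8k^2/D^2\big).
$$

Equation (3) implies $128k^4\le D^2$. Induction then yields $\eta_j\le32k^3/D^2$ for all $j\le k$. ∎

## Appendix C: OTOCs of Arbitrary Observables

Here we prove Theorem 4. Let $V$ act on $N_0=\min(N,\lfloor\frac12\log R\rfloor)$ qubits, and put $q=2^{N_0}$. The unitary $U=C^\dagger(V\otimes1)C$ is a combination of at most $q^2\le R$ strings, so $R(U)\le R$. If $N_0=N$, the ensemble is Haar. Otherwise $q^2>R/4$, and it suffices to prove an error $O_k(q^{-2})$. This is trivial for $q<k$, so assume $q\ge k$.

The Weingarten formula [21] states that

$$
\mathbb E\big[V^{\otimes k}\otimes V^{\dagger\otimes k}\big]=\sum_{\pi,\sigma\in S_k}\mathrm{Wg}_{\pi,\sigma}(q)\,T_{\pi,\sigma},\qquad q^{r}\,\mathrm{Wg}_{\pi,\sigma}(q)=\mu(\pi,\sigma)+O_k(q^{-2}).
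$$

Here $r=2k-\#(\sigma^{-1}\pi)$, the symbol $\#$ counts cycles, and $\mu$ does not depend on $q$. The operator $T_{\pi,\sigma}$ sends the first $k$ tensor factors to the last $k$ by $\pi$, and the last $k$ to the first $k$ by $\sigma^{-1}$. This permutation has $\#(\sigma^{-1}\pi)$ cycles, so it is a product of $r$ transpositions. Fix such a factorization.

Each transposition equals $q\,\mathbb E_p[p\otimes p]$, with $p$ a uniform string on $N_0$ qubits. Thus

$$
T_{\pi,\sigma}=q^r\,\mathbb E\,S_{\pi,\sigma}(p_1,\dots,p_r),
$$

where $S_{\pi,\sigma}$ is the ordered product of the operators $p_i\otimes p_i$ on the corresponding pairs of factors. It is a tensor product of $2k$ unitaries, and it does not depend on the signs of the $p_i$. Conjugation by $C$ replaces $p_i$ by $P_i'=C^\dagger(p_i\otimes1)C$. The Haar ensemble on $N$ qubits has the same expansion, with $D$ in place of $q$ and with independent uniform strings $P_i$.

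The OTOC is a linear functional of $U^{\otimes k}\otimes U^{\dagger\otimes k}$, and it has modulus at most one on tensor products of unitaries. The coefficients $q^r\mathrm{Wg}(q)$ and $D^r\mathrm{Wg}(D)$ differ by $O_k(q^{-2})$. It remains to show that the laws of $(P'_i)$ and $(P_i)$, up to signs, are $O_k(q^{-2})$-close in total variation.

View strings as vectors in a symplectic space over $\mathbb F_2$. Suppose $p_1,\dots,p_{i-1}$ are linearly independent. Then $p_i$ has prescribed commutation relations with them with probability $2^{1-i}$, and it lies in their span with probability $2^{i-1}/q^2$. So the tuple is linearly independent with a prescribed commutation matrix with probability at least

$$
2^{-r(r-1)/2}\big(1-4^r/q^2\big).
$$

This bound passes to $(P'_i)$. It also holds for $(P_i)$, since $D\ge q$.

By Witt's extension theorem, the linearly independent tuples with a given commutation matrix form one orbit of the Clifford group. Both laws are Clifford invariant, so both are uniform on each orbit. Summing over the $2^{r(r-1)/2}$ commutation matrices bounds their total variation distance by $4^r/q^2\le16^k/q^2$. ∎
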